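# Independent Fairness Can Be Harder to Learn Than Intersectional Fairness: Minimax Rates with Multiple Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With several sensitive features, fairness can be imposed on each feature separately (independent fairness) or on all their combinations (intersectional fairness). The first option has far fewer constraints and is commonly regarded as the statistically cheap one. We determine its minimax rate up to logarithmic factors, for Demographic Parity, Equal Opportunity and Predictive Equality under both the *mean difference* and the *mean ratio* measure.

Suppose there are $K$ features with $G$ categories in total, and every group, however small, must have its rate in a band of width $w$. Put $\theta=(1+w)/(1-w)$. For $K\ge2$ and $G\gtrsim\log n$, the rate is

$$(G/n)^{\min\{\alpha,1/2\}},\qquad \alpha=\frac{\log\theta}{\log\theta+\log(K-1)}.$$

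The exponent thus depends on the fairness tolerance, and a phase transition occurs at $w=1-2/K$. Intersectional fairness always admits the exponent $1/2$, so it can be polynomially easier to learn. For $K$ binary features, the sample complexity at accuracy $\varepsilon$ is $K^{\log_\theta(1/\varepsilon)\pm O(1)}$ as $K\to\infty$. The upper bounds rest on a sharp tail estimate for the threshold corrections of Bayes-optimal fair classifiers. They are attained by an efficient post-processing algorithm that, with high probability, meets every constraint without slack.

## 1 Introduction

Classifiers used in lending, hiring and criminal justice are expected to be fair with respect to several sensitive features at once. *Independent group fairness* constrains the groups defined by each feature. *Intersectional group fairness* constrains every combination of feature values (Kearns et al., 2018; Yang, Cisse and Koyejo, 2020). The second requirement is stronger, but its groups are numerous and sparsely sampled. The first is therefore the usual fallback when data are limited.

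Yang, Huang and Chang (2025) characterized the Bayes-optimal fair classifier for both requirements, under the mean difference (MD) and mean ratio (MR) measures. It thresholds the class probability after a correction that depends on group membership. They leave open how much data is needed to approach this classifier, and they select the corrections by grid search.

Existing finite-sample bounds give only a partial answer. They typically scale at best as $1/\sqrt{np}$, where $p$ is the mass of the smallest group (Agarwal et al., 2018; Yang, Cisse and Koyejo, 2020). Yang, Cisse and Koyejo remark that a dependence on the smallest group seems unavoidable, and leave a finer analysis to future work. One can remove this dependence by discounting violations on small groups (Kearns et al., 2018), but that weakens their protection. Appendix A discusses related work further.

We keep the full requirement on every group and determine its statistical cost. Our contributions are as follows.

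- We prove a sharp tail bound for the threshold corrections of Bayes-optimal fair classifiers. The tail is exponential for $K\le2$ and polynomial for $K\ge3$. In the latter case, protecting groups of total mass $\mu$ costs order $\mu^\alpha$ in the worst case.
- We give a post-processing algorithm that needs no grid search and no minimum group size. Its guarantee includes groups absent from the sample.
- We prove matching lower bounds. A polynomial dependence on the smallest group is avoidable exactly when $w\ge1-2/K$. Otherwise the dependence is $p^{\alpha-1/2}$ for $p\ge 1/n$, and independent fairness can be harder to learn than intersectional fairness.
- We determine how the sample complexity grows with the number $K$ of binary features. There are only $2K$ groups, yet no bound polynomial in $K$ and $1/\varepsilon$ is possible.

| Requirement | Intersectional, or $K\le 2$ | $K=3$ | $K=5$ | $K=10$ |
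|---|---|---|---|---|
| $\mathrm{MR}\ge0.8$ | 0.50 | 0.37 | 0.23 | 0.16 |
| $\mathrm{MD}\le0.05$ | 0.50 | 0.22 | 0.13 | 0.08 |
| $\mathrm{MD}\le0.01$ | 0.50 | 0.05 | 0.03 | 0.02 |

*Table 1: The exponent of $1/n$ in the learning rate when groups may be arbitrarily small.*

## 2 Background and Notation

### 2.1 Binary Classification

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. We write $P\varphi$ or $P[\varphi]$ for the expectation of $\varphi(X)$. A randomized classifier is a measurable map $f:\mathcal X\to[0,1]$ giving the probability of predicting $1$. For a cost parameter $c\in(0,1)$, its cost-sensitive risk is

$$R(f)=(1-c)P(Y=1)-P[(\eta-c)f].$$

### 2.2 Multiple Sensitive Features

We work in the attribute-aware setting, where $X$ contains categorical features $A_1,\dots,A_K$. A *group* is an event $g=\{A_k=a\}$, indexed by $(k,a)$. There are at most $G$ groups, and each $x$ lies in exactly $K$ of them. Groups of probability zero carry no constraint. Intersectional fairness is the case $K=1$, applied to the composite feature $(A_1,\dots,A_K)$.

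Set $\rho=1$ for Demographic Parity (DP), $\rho=\eta$ for Equal Opportunity (EO), and $\rho=1-\eta$ for Predictive Equality (PE). Define

$$Qf=\frac{P[\rho f]}{P\rho},\qquad Q_gf=\frac{Q[1_gf]}{Q(g)}.$$

Thus $Q$ is the law of $X$, of $X\mid Y=1$, or of $X\mid Y=0$. Accordingly, $Q_gf$ is the selection rate, true positive rate or false positive rate of group $g$.

**Assumption 1.** There is $\pi>0$ such that $P[\rho\mid g]\ge\pi$ for every group $g$.

For DP this holds automatically. For EO and PE it concerns base rates within groups and does not restrict group sizes.

## 3 General Approximate Fairness Measures

The MD constraint requires $|Q_gf-Qf|\le\delta$ for all $g$. The symmetrized MR constraint requires $Q_gf\ge\delta\,Qf$ and $Q_g(1-f)\ge\delta\,Q(1-f)$ for all $g$. Rearranging shows that both have the form

$$|Q_gf-s(f)|\le \frac w2\quad\text{for all }g,\qquad s(f)=\frac12+\kappa\Big(Qf-\frac12\Big). \tag{1}$$

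Here $(\kappa,w)=(1,2\delta)$ for MD and $(\kappa,w)=(\delta,1-\delta)$ for MR. We assume $0<w<1$.

We call $f$ *fair* if it satisfies (1), and write $R^*$ for the least risk of a fair classifier. The violation and the loss of $f$ are

$$\Delta(f)=\max_g\big(|Q_gf-s(f)|-w/2\big)_+,\qquad \mathcal L(f)=(R(f)-R^*)_++\Delta(f).$$

Replacing $f$ by $(1-t)f+t/2$ multiplies each $Q_gf-s(f)$ by $1-t$. Hence every $f$ is within $\Delta(f)/w$, pointwise, of a fair classifier.

**Definition 1 (Exponents).** Let $\theta=(1+w)/(1-w)$. For $K\ge3$, set

$$q=1+\frac{\log\theta}{\log(K-1)},\qquad \alpha=1-\frac1q,\qquad \omega(\mu)=\mu^\alpha.$$

For $K\le2$, set $\alpha=1$ and $\omega(\mu)=\mu\log(e+1/\mu)$, with $\omega(0)=0$. In all cases let $\bar\alpha=\min\{\alpha,1/2\}$.

The function $\omega$ is increasing, concave and subadditive. Unless stated otherwise, $C$ denotes a constant depending only on $w,\pi,c$, which may change from line to line. In particular, it does not depend on $K$ or $G$.

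## 4 Bayes-Optimal Fair Classifiers

### 4.1 The Size of the Threshold Corrections

The threshold form below is known (Yang, Cisse and Koyejo, 2020; Yang, Huang and Chang, 2025, Appendix B.2). The new part is the estimate (2).

**Theorem 1 (Tails of the Corrections).** *Under Assumption 1, a Bayes-optimal fair classifier $f^*$ exists. Let $P[\rho1_g]\,u_g$ be optimal signed Lagrange multipliers for (1), and put $U(x)=\sum_{g\ni x}u_g$. Almost surely, $f^*=1$ where $H>0$ and $f^*=0$ where $H<0$, with*

$$H=\eta-c-\rho\,(U-\kappa\,QU).$$

*Moreover, for all $t>0$,*

$$T(t):=\sum_{g:\,|u_g|>t}Q(g)|u_g|\ \le\ \begin{cases}Ce^{-t/C},&K\le2,\\ Ct^{1-q},&K\ge3.\end{cases} \tag{2}$$

The exponent comes from cancellation. A large correction in one feature can be offset by $K-1$ smaller corrections in the others. Corrections can therefore grow by a factor $K-1$ at each link of a chain of overlapping groups. The tolerance forces the group masses to shrink by a factor $\theta(K-1)$ at each such link.

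### 4.2 The Price of Protecting Small Groups

**Theorem 2 (Repair).** *Suppose Assumption 1 holds. Fix a classifier $f_0$, a center $s\in[0,1]$ and widths $w_g\ge w$. Let $v_g=(|Q_gf_0-s|-w_g/2)_+$. Then there is a classifier $f$ with $|Q_gf-s|\le w_g/2$ for all $g$ and*

$$P|f-f_0|\le C\int_0^1\omega\Big(\sum_{g:\,v_g>y}Q(g)\Big)\,dy.$$

*The constant is uniform over $w$ in compact subsets of $(0,1)$.*

**Corollary 1.** *Under Assumption 1, dropping the constraints of groups whose $Q$-masses sum to $\mu$ lowers $R^*$ by at most $C\omega(\mu)$.*

Appendix B.6 shows that the order $\omega(\mu)$ is attained for every fixed $K\ge2$ and every $w$. It also shows that the power in (2) is sharp.

**Remark 1.** No such bound holds for Accuracy Parity or for attribute-blind prediction, even when $K=1$. Consider MD with $c=1/2$.

- For Accuracy Parity, let labels be deterministic except on a tiny group where $\eta=1/2$.
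- For attribute-blind DP, let $X=Y$ be a fair bit, and let a tiny group occur only at $X=1$.

In both cases the tiny group forces an overall error of at least $1/2-\delta$. Without its constraint, the error can be close to zero.

## 5 Algorithms

The algorithm receives an estimate $\hat\eta$ and three independent batches of $n$ draws from $Q$, independent of $\hat\eta$. For DP these draws are unlabeled examples. For EO and PE they are the features of positive and of negative examples, respectively.

From now on we assume $\rho\ge\pi$ pointwise, which is again automatic for DP. We clip $\hat\eta$ so that the corresponding $\hat\rho$ is also at least $\pi$. Put

$$\hat Z=\frac{\hat\eta-c}{\hat\rho},\qquad \ell=\log n,\qquad \tau=\Big(\frac{112}{w}\Big)^2\frac{\ell^3}{n},\qquad \zeta=5\sqrt{\frac{\ell}{n}}.$$

**Algorithm 1 (Post-Processing without a Minimum Group Size).**

1. Let $\hat p_g$ be the frequency of $g$ in the first batch. Call $g$ *rare* if $\hat p_g<\tau$, and *common* otherwise. Let $B$ be the union of the rare groups. For common $g$, set $\xi_g=\sqrt{\ell/(n\hat p_g)}$ and $w_g=w-50\xi_g$.

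2. Let $\hat p_g'$ and $\hat\beta$ be the frequencies of $g\setminus B$ and of $B$ in the second batch. For common $g$ and $\sigma=\pm1$, initialize $W_{g,\sigma}=1/(2n)$ and define
$$\psi_{g,\sigma}(x,v)=\sigma\big(1_g(x)-\kappa\hat p_g'\big)v-w_g1_g(x).$$

3. Process the third batch $x_1,\dots,x_n$ in order. In round $t$, set $h_t=0$ on $B$, and elsewhere set
$$h_t(x)=\operatorname{sign}\Big(\hat Z(x)-\sum_{g\text{ common}}\xi_g(W_{g,+}-W_{g,-})\big(1_g(x)-\kappa\hat p_g'\big)\Big).$$
Then multiply each $W_{g,\sigma}$ by $1+\xi_g\psi_{g,\sigma}(x_t,h_t(x_t))$.

4. Let $\bar h=\frac1n\sum_th_t$, $\hat m=\frac\kappa n\sum_th_t(x_t)$ and $\gamma=w/(w+2\zeta+\hat\beta)$. Output
$$\hat f=\frac12+\frac\gamma2\big(\bar h+\hat m1_B\big).$$

Members of rare groups receive a lottery. Everyone else receives a slightly smoothed average of threshold rules of the form in Theorem 1. Training takes $O(nG)$ arithmetic operations.

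For $p\ge0$, define the rate

$$r(n)=\frac{(G\bar p)^{\bar\alpha}}{\sqrt{n\bar p}},\qquad \bar p=\max\{p,1/n\}.$$

When $p=0$, it equals $(G/n)^{\bar\alpha}$. When $\alpha\ge1/2$, it equals $\sqrt{G/n}$ for every $p$.

**Theorem 3 (Upper Bound).** *Suppose every group of positive probability has $Q(g)\ge p$, that $G\bar p\le1$, and that $n\ge n_0(\pi)$. Whatever the quality of $\hat\eta$, the output of Algorithm 1 is fair with probability at least $1-1/n$. Moreover,*

$$\mathbb E\,\mathcal L(\hat f)\le\frac1\pi P|\hat\eta-\eta|+C\,r\big(n/\log^3n\big).$$

*The algorithm does not use $p$, and $p=0$ is allowed.*

## 6 Minimax Rates

To isolate the statistical cost of fairness, we give the learner $\eta$ together with $3n$ draws from $Q$. Let $\mathcal E(n,K,G,p)$ be the minimax value of $\mathbb E\mathcal L(\hat f)$ over problems with $K$ features, at most $G$ groups, $\rho\ge\pi$, and all positive group masses at least $p$. We fix $\pi\le\min\{c,1-c\}/2$. The lower bounds below also hold if the learner receives $3n$ additional labeled draws from $P$.

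**Theorem 4 (Minimax Rate).** *Let $K\ge2$. There is a constant $C_K$, depending on $K,w,\pi,c$, such that whenever $G\ge C_K\log(1/\bar p)$ and $G\bar p\le1/C_K$,*

$$\frac{r(n)}{C_K\sqrt{\log n}}\ \le\ \mathcal E(n,K,G,p)\ \le\ C\,r(n)\log^{3/2}n.$$

The rate is parametric, uniformly in $p$, exactly when $\theta\ge K-1$. For MD this means $\delta\ge1/2-1/K$, and for MR it means $\delta\le2/K$. The four-fifths tolerance $\delta=0.8$ is therefore in the slow regime as soon as there are three features.

**Corollary 2 (Reversal).** *Fix $K\ge3$ and $w<1-2/K$. Let each feature have $\lceil C_K\log n\rceil$ categories, and let $p=0$. The minimax loss under independent fairness is $n^{-\alpha+o(1)}$, with $\alpha<1/2$. Under intersectional fairness it is at most $n^{-1/2+o(1)}$.*

The first claim is Theorem 4. The second is Theorem 3 for the composite feature, which has $O(\log^Kn)$ values.

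This is consistent with the fact that intersectional fairness implies independent fairness, because each requirement is compared with its own Bayes-optimal classifier. The independent optimum can achieve lower risk by balancing groups against one another, and that balance is expensive to verify from data.

The next result treats binary features and lets their number grow.

**Theorem 5 (Many Binary Features).** *Let $n(\varepsilon,K)$ be the least $n$ for which the minimax loss over problems with $K$ binary features and $p=0$ is at most $\varepsilon$. There is $C$ such that, for every $\varepsilon\in(0,1/C)$ and all $K$ sufficiently large in terms of $\varepsilon,w,\pi,c$,*

$$K^{\log_\theta(1/\varepsilon)-C}\ \le\ n(\varepsilon,K)\ \le\ K^{\log_\theta(1/\varepsilon)+C}.$$

## 7 Conclusion

The number of constraints does not by itself determine the difficulty of fair classification with multiple sensitive features. Overlap lets uncertainty about a small group spread to the whole population, while the tolerance damps this spread. The exponent $\alpha$ records the balance between the two effects. It governs the size of the optimal threshold corrections, the price of protecting small groups, and the minimax rate.

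# Appendix

## A Related Work

Threshold characterizations of Bayes-optimal fair classifiers were given by Menon and Williamson (2018). They were extended to many and overlapping groups by Yang, Cisse and Koyejo (2020), Xian and Zhao (2024), and Yang, Huang and Chang (2025). The finite-sample guarantees in this line of work, including those of Zhang et al. (2026), deteriorate as the smallest group shrinks.

Zeng, Cheng and Dobriban (2024) and Hou and Zhang (2024) prove minimax results for a single sensitive feature, where groups do not overlap. Kearns et al. (2018) and, in multi-group learning, Okoroafor (2026) handle rich overlapping families by weighting each group's guarantee by its mass. To our knowledge, an exponent depending on the tolerance and on the number of features has not appeared in this literature.

Several ingredients have earlier counterparts. Blum et al. (2023) repair parity on disjoint groups by mixing with a lottery. Theorem 2 is an error bound in the sense of Hoffman (1952), with a nonlinear modulus in place of a condition number. The self-improving step in Lemma 1 is in the spirit of Gehring (1973). The multiplicative updates in Algorithm 1 adapt the potential method of Young (1995) and Devanur et al. (2019).

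## B Proofs

We use the following form of the multiplier theorem (Luenberger, 1969, §8.3). Suppose a convex functional is minimized over a convex set, subject to finitely many affine inequalities that can all hold strictly. Then there are nonnegative multipliers such that every minimizer minimizes the Lagrangian and satisfies complementary slackness.

In our applications, minimizers exist because the set of classifiers is weakly compact in $L^2(P)$. The two constraints of a group cannot both be active, so we merge their multipliers into one signed number.

### B.1 The Main Lemma

**Lemma 1.** *Let $f$ be a classifier and $s\in[0,1]$. Let $(u_g)$ be real numbers, and put $U=\sum_gu_g1_g$. Let $z\ge0$ be a function with $Q_gz\le\bar z$ for all $g$. Suppose that:*

1. *$u_g>0$ implies $Q_gf\ge s+w/2$, and $u_g<0$ implies $Q_gf\le s-w/2$;*
2. *$Q$-almost surely, $f>0$ implies $U\le z$, and $f<1$ implies $U\ge-z$.*

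*Then (2) holds, and every family $\mathcal S$ of groups satisfies*

$$\sum_{g\in\mathcal S}Q(g)|u_g|\le C\,\omega\Big(\sum_{g\in\mathcal S}Q(g)\Big). \tag{3}$$

*The constants depend only on $w$ and $\bar z$, and are uniform over $w$ in compact subsets of $(0,1)$.*

**Proof.** By scaling $u$ and $z$, we may take $\bar z=1$. Put $a=\max\{0,s-w/2\}$ and $b=\min\{1,s+w/2\}$. Then $b-a\ge w/2$, and

$$b(1-a)\ge\theta^2a(1-b). \tag{4}$$

This is trivial if $a=0$ or $b=1$. Otherwise $b(1-a)-a(1-b)=w$ and $a(1-b)\le(1-w)^2/4$, which give (4).

Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Define

$$V_\pm(x)=\sum_{g\ni x}(u_g)_\pm,\qquad \Phi_\pm(x)=\sum_{g\ni x}\varphi\big((u_g)_\pm\big),\qquad u^*(x)=\max_{g\ni x}|u_g|.$$

Write $V=V_++V_-$ and $E_\pm=Q\Phi_\pm$. Summing condition 1 over groups gives

$$\begin{aligned}Q[f\Phi_+]&\ge bE_+,& Q[f\Phi_-]&\le aE_-,\\ Q[(1-f)\Phi_-]&\ge(1-a)E_-,& Q[(1-f)\Phi_+]&\le(1-b)E_+.\end{aligned} \tag{5}$$

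**Case 1: $K\ge3$.** Let $d=K-1$, so that $d^{q-1}=\theta$. Fix $t>0$ and take

$$\varphi(v)=\int_0^v\min\{y,t\}^{q-1}dy.$$

This function is convex and superadditive. It satisfies $\varphi(dv)\le d^q\varphi(v)$ and $t^{q-1}(v-t)\le\varphi(v)\le t^{q-1}v$.

*Step 1: a pointwise inequality.* Consider a point with $f>0$, so that $V_+\le V_-+z$. We claim that

$$\Phi_+\le\theta\Phi_-+z\varphi'(u^*). \tag{6}$$

This is trivial if no $u_g$ with $g\ni x$ is positive. Otherwise at most $d$ of them are negative. Lower the positive ones, by a total of at most $z$, until their sum is at most $V_-$. This decreases $\Phi_+$ by at most $z\varphi'(u^*)$. Superadditivity and Jensen's inequality then give

$$\Phi_+-z\varphi'(u^*)\le\varphi(V_-)\le d^q\varphi(V_-/d)\le d^{q-1}\Phi_-,$$

which is (6).

Now let $\Lambda=4\theta K/(\theta-1)$, and suppose also that $V>\Lambda t$. Then $u^*>t$, so $\varphi'(u^*)=t^{q-1}$. Since $V_+\le V_-+z$, we have $V_-\ge(V-z)/2$. Therefore

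$$\theta\Phi_--\Phi_+\ge t^{q-1}(\theta V_--\theta Kt-V_+)\ge t^{q-1}\Big(\frac{\theta-1}{4}V-\theta z\Big).$$

Put $\Gamma=\frac{\theta-1}{4}t^{q-1}V\,1[V>\Lambda t]$. Combining the last display with (6) and $\varphi'(u^*)\le(u^*)^{q-1}$, we obtain

$$\Phi_++\Gamma\le\theta\Phi_-+\theta z(u^*)^{q-1}\quad\text{where }f>0. \tag{7}$$

By symmetry, (7) holds with $\Phi_+$ and $\Phi_-$ exchanged where $f<1$.

*Step 2: integration.* Let $\Xi=Q[z(u^*)^{q-1}]$. Multiply (7) by $f$ and its counterpart by $1-f$, integrate, and apply (5):

$$bE_++Q[f\Gamma]\le\theta aE_-+\theta\Xi,$$

$$(1-a)E_-+Q[(1-f)\Gamma]\le\theta(1-b)E_++\theta\Xi.$$

By (4), the interval $[\theta(1-b)/b,\ (1-a)/(\theta a)]$ is nonempty, where the right end is $\infty$ if $a=0$. Let $\chi$ be its point nearest to $1$. Since $b\ge w/2$ and $1-a\ge w/2$, we have $w/(2\theta)\le\chi\le2\theta/w$.

Add $\chi$ times the first inequality to the second. The coefficients of $E_\pm$ on the left are at least those on the right, so these terms can be dropped. This leaves $Q\Gamma\le C\Xi$.

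*Step 3: self-improvement.* Let $\Upsilon=\sup_{t>0}t^{q-1}T(t)$, which is finite because there are finitely many groups. Since $T(\Lambda t)\le Q[V1[V>\Lambda t]]$, Step 2 gives $\Upsilon\le C\Lambda^{q-1}\Xi$.

The groups of one feature form a partition, so $Qz\le1$. Also,

$$Q\big[z1[u^*>v]\big]\le\sum_{g:\,|u_g|>v}Q(g)\le\Upsilon v^{-q}.$$

Consequently,

$$\Xi\le\int_0^\infty(q-1)v^{q-2}\min\{1,\Upsilon v^{-q}\}\,dv=q\,\Upsilon^{1-1/q}.$$

Thus $\Upsilon\le(Cq\Lambda^{q-1})^q$. This bound is uniform in $K$, because $q\le1+\log_2\theta$ and $K^{q-1}\le d^{2(q-1)}=\theta^2$. This proves (2).

**Case 2: $K\le2$.** Take $\varphi(v)=(v-t)_+$. At a point with a positive correction, at most one correction is negative. The argument for (6) therefore gives $\Phi_+\le\Phi_-+z1[u^*>t]$ where $f>0$, and symmetrically where $f<1$. With $M(t)=\sum_{g:|u_g|>t}Q(g)$, we obtain from (5)

$$bE_+\le aE_-+M(t),\qquad (1-a)E_-\le(1-b)E_++M(t).$$

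Multiply these by $2-a-b$ and $a+b$, respectively, and add. The result is $(b-a)F(t)\le2M(t)$, where

$$F(t)=E_++E_-=\int_t^\infty M(y)\,dy.$$

Hence $F\le-(4/w)F'$ almost everywhere and $F(0)\le8/w$. It follows that $F(t)\le(8/w)e^{-wt/4}$. Since $T(t)\le2F(t/2)$, this proves (2).

Finally, let $\mu=\sum_{g\in\mathcal S}Q(g)>0$. The left side of (3) is at most $\mu t+T(t)$ for every $t>0$. Take $t=\mu^{-1/q}$ in Case 1 and $t=C\log(e+1/\mu)$ in Case 2. ∎

### B.2 Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** The classifier $f\equiv1/2$ is strictly feasible. The Lagrangian is

$$R(f)+\sum_gP[\rho1_g]\Big(u_g\big(Q_gf-s(f)\big)-\frac w2|u_g|\Big)=\text{const}-P[Hf].$$

Minimizing it pointwise gives the threshold form.

At $f\equiv1/2$, the Lagrangian is at least $R^*\ge0$, while the risk is at most $1/2$. Since $P\rho\ge\pi$, it follows that $|QU|\le\sum_gQ(g)|u_g|\le1/(\pi w)$.

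Condition 1 of Lemma 1 holds with $s=s(f^*)$ by complementary slackness. Condition 2 holds with $z=1/\rho+1/(\pi w)$. Assumption 1 gives $Q_g[1/\rho]\le P(g)/P[\rho1_g]\le1/\pi$. Lemma 1 now yields (2). ∎

**Proof of Theorem 2.** Let $f$ minimize $P|f-f_0|$ under the stated constraints. The constant classifier $s$ is strictly feasible. With signed multipliers $P[\rho1_g]u_g$, the Lagrangian equals $P[\,|f-f_0|+\rho Uf\,]$ plus a constant.

Pointwise minimization gives $f=0$ where $\rho U>1$, and $f=1$ where $\rho U<-1$. Thus Lemma 1 applies with $z=1/\rho$. Comparing the Lagrangian at $f$ and at $f_0$ gives

$$P|f-f_0|\le\sum_gQ(g)|u_g|v_g=\int_0^1\sum_{g:\,v_g>y}Q(g)|u_g|\,dy.$$

Now apply (3). ∎

**Proof of Corollary 1.** Apply Theorem 2 to an optimum $f_0$ of the relaxed problem, with $s=s(f_0)$ and $w_g=w$. The resulting $f$ has $P|f-f_0|\le C\omega(\mu)$. Its violation satisfies

$$\Delta(f)\le|s(f)-s(f_0)|\le P|f-f_0|/\pi.$$

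Mixing with $1/2$, as in Section 3, makes it fair at a further cost of $C\omega(\mu)$. ∎

### B.3 Proof of Theorem 3

Write $n'=n/\ell^3$, $\tilde p=\max\{p,1/n'\}$ and $r'=r(n')$. Let $p_g=Q(g)$, $p_g'=Q(g\setminus B)$ and $\beta=Q(B)$. In terms of $h=2f-1$, fairness means $|Q_gh-\kappa Qh|\le w$ for all $g$.

**Step 1: the first two batches.** By Bernstein's inequality, an event of probability $\mu$ has empirical frequency within $3\sqrt{\mu\ell/n}+3\ell/n$ of $\mu$, except with probability $2n^{-4}$. Since $G\le n$, the following statements hold with probability $1-O(n^{-3})$:

- every rare group has $p_g\le2\tau$;
- every common group has $\hat p_g/2\le p_g\le2\hat p_g$ and $|\hat p_g'-p_g'|\le6\xi_gp_g$;
- $|\hat\beta-\beta|\le\zeta$.

Condition on such an outcome. Common groups have $p_g\ge\tilde p$ and $\xi_g\le w/(112\ell)$. Since $|\psi_{g,\sigma}|\le2$, every update factor is at least $1/2$.

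Let $\mathcal H$ be the set of functions $h:\mathcal X\to[-1,1]$ vanishing on $B$. For $h\in\mathcal H$, define

$$D_g(h)=Q\big[1_{g\setminus B}(h-\kappa Qh)\big],\qquad \Psi_{g,\sigma}(h)=Q\big[\psi_{g,\sigma}(\cdot,h(\cdot))\big].$$

For common $g$,

$$\big|\Psi_{g,\sigma}(h)-\big(\sigma D_g(h)-w_gp_g\big)\big|\le6\xi_gp_g. \tag{8}$$

Call $h\in\mathcal H$ *safe* if $\Psi_{g,\sigma}(h)\le0$ for all common $g$ and both signs. The zero function is safe.

**Step 2: the potential.** Let $W^t$ be the sum of all weights after round $t$, so $W^0\le1$. Let $\mathbb E_t$ denote expectation over $x_t$ given the past. With the weights at the start of round $t$, the rule $h_t$ maximizes

$$Q[\hat Zh]-\sum_{g,\sigma}\xi_gW_{g,\sigma}\Psi_{g,\sigma}(h)$$

over $\mathcal H$. For every safe $h^\circ$, this implies

$$Q[\hat Zh_t]-\mathbb E_t[W^t-W^{t-1}]\ge Q[\hat Zh^\circ].$$

Sum over $t$. Using a general safe $h^\circ$, and then $h^\circ=0$ together with $|\hat Z|\le1/\pi$, we get

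$$\mathbb E\,Q[\hat Z\bar h]\ge Q[\hat Zh^\circ]-\frac1n,\qquad \mathbb EW^n\le1+\frac n\pi\le n^2. \tag{9}$$

**Step 3: fairness.** Fix a common group $g$ and a sign $\sigma$. Write $\psi_t=\psi_{g,\sigma}(x_t,h_t(x_t))$. Since $|\psi_t|\le2\cdot1_g(x_t)+\hat p_g'$ and $\hat p_g'\le\min\{1,2p_g\}$, we have $\mathbb E_t\psi_t^2\le12p_g$.

For $y\ge-1/2$, we have $(1+y)^{-1}\le1-y+2y^2$. Therefore

$$\prod_{i\le t}\frac{\exp\big(\xi_g\Psi_{g,\sigma}(h_i)-24\xi_g^2p_g\big)}{1+\xi_g\psi_i}$$

is a nonnegative supermartingale. By Markov's inequality and (9), with probability $1-O(n^{-2})$ all these supermartingales end below $n^4$, and also $W^n\le n^4$.

On this event, $\prod_t(1+\xi_g\psi_t)\le2nW^n\le n^6$. Taking logarithms and using $\ell/n=\xi_g^2\hat p_g\le2\xi_g^2p_g$ gives

$$\Psi_{g,\sigma}(\bar h)\le\frac{10\ell}{n\xi_g}+24\xi_gp_g\le44\xi_gp_g.$$

By (8), $|D_g(\bar h)|\le wp_g$. The same bound holds for rare groups, where $D_g=0$.

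Azuma's inequality gives $|\hat m-\kappa Q\bar h|\le\zeta$ with probability $1-O(n^{-3})$. Then $\tilde h=\bar h+\hat m1_B$ satisfies, for every group,

$$|Q_g\tilde h-\kappa Q\tilde h|\le w+\zeta+\beta\le w+2\zeta+\hat\beta.$$

Multiplication by $\gamma$ reduces this bound to $w$. Thus $\hat f$ is fair. The total failure probability is $O(n^{-2})$, which is at most $1/n$ for $n\ge n_0$.

**Step 4: a safe function close to the optimum.** We may assume $G\tilde p\le1$, since otherwise $r'>1$ and the loss bound is trivial. If $\beta>0$, some rare group has positive mass, so $p\le2\tau$ and $\tilde p\le C/n'$. Hence

$$\text{either }\beta=0,\quad\text{or}\quad \beta\le2G\tau\le CG/n'\ \text{ and }\ (G/n')^{\bar\alpha}\le Cr'. \tag{10}$$

In both cases $\beta\le Cr'$.

Let $h^*=2f^*-1$. We construct a safe $h^\circ$ with $Q|h^\circ-h^*|\le Cr'$. If $\beta>1/2$, take $h^\circ=0$.

Otherwise apply Theorem 2, for DP, to the population $Q'=Q(\cdot\mid B^c)$. Use $f_0=f^*$, $s=s(f^*)$ and the widths

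$$w_g'=w-56\xi_g\ \ge\ w':=w\Big(1-\frac1{2\ell}\Big).$$

Let $\omega'$ and $\alpha'$ be the modulus and exponent for $w'$. Uniformly in $K\ge3$, we have $\alpha'\ge\alpha-C/\ell$ and $K^{\alpha'}\le\theta^2$. For all $K$, it follows that

$$\omega'(\mu)\le C\min\{1,\mu\}^{\bar\alpha}\ \text{ for }\ 1/n\le\mu\le2K,\qquad \omega'(8K\beta)\le C\omega'(\beta). \tag{11}$$

The violations in Theorem 2 satisfy $v_g\le28\xi_g+v_g'$, where $v_g'=(|Q_g'f^*-s|-w/2)_+$. Fairness of $f^*$ under $Q$ gives $p_g'v_g'\le2Q(g\cap B)$. Thus $\sum_gQ'(g)v_g'\le4K\beta$.

By subadditivity of $\omega'$ and Jensen's inequality, the repaired classifier $f^1$ satisfies

$$Q'|f^1-f^*|\le C\omega'(8K\beta)+C\int_0^\infty\omega'\Big(2\sum_{g\text{ common}:\,\xi_g>y}p_g\Big)dy.$$

The first term is at most $Cr'$ by (10) and (11).

For the second, recall that $\xi_g^2\le2\ell/(np_g)$. Put $y_0=\sqrt{2\ell/(n\tilde p)}$ and $y_1=y_0\sqrt{G\tilde p}$. The inner sum vanishes for $y>y_0$. It is always at most $(y_1/y)^2$, and it is at least $1/n$ when nonzero. By (11), the integral is at most

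$$C\int_0^{y_0}\min\{1,y_1/y\}^{2\bar\alpha}dy\le Cy_0(G\tilde p)^{\bar\alpha}\Big(1+\log\frac{y_0}{y_1}\Big)\le Cr'.$$

Let $h^1=(2f^1-1)1_{B^c}$ and $\epsilon_1=Q|h^1-h^*|$, so that $\epsilon_1\le Cr'$. The repaired constraints are centered at $2s-1=\kappa Qh^*$. Hence $|D_g(h^1)|\le(w_g'+\epsilon_1)p_g$.

Set $h^\circ=w'h^1/(w'+\epsilon_1)$. Then $|D_g(h^\circ)|\le w_g'p_g$, so $h^\circ$ is safe by (8). Also $Q|h^\circ-h^*|\le\epsilon_1+\epsilon_1/w'\le Cr'$.

**Step 5: the risk.** Let $Z=(\eta-c)/\rho$ and $\hat h=2\hat f-1$. Then

$$R(\hat f)-R^*=\tfrac12(P\rho)\,Q[Z(h^*-\hat h)].$$

For each of the three notions, direct substitution gives $\rho|Z-\hat Z|\le|\eta-\hat\eta|/\pi$. Replacing $Z$ by $\hat Z$ therefore changes the right side by at most $P|\hat\eta-\eta|/\pi$.

Moreover, $Q|\hat h-\bar h|\le\beta+(3\zeta+\beta)/w\le Cr'$. Together with (9) and Step 4, this gives $\mathbb E\,Q[\hat Z(h^*-\hat h)]\le Cr'$.

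Finally, $\mathcal L(\hat f)=R(\hat f)-R^*$ whenever $\hat f$ is fair. The exceptional events contribute $O(1/n)\le Cr'$. ∎

### B.4 The Lower-Bound Construction

Let $K\ge2$ and $d=K-1$. Choose a depth $L\ge1$ and an even number $N\ge4$ of *chains*. The input consists only of the sensitive features. Each feature has the category $0$ and the categories $(i,j)$ for $1\le i\le N$ and $1\le j\le L$. We identify every $(i,0)$ with $0$, and say that category $(i,j)$ has *level* $j$.

For $0\le j<L$, *layer* $(i,j)$ consists of the $K$ points with one coordinate equal to $(i,j+1)$ and the other $d$ equal to $(i,j)$. Layer $(i,L)$ is the single point with all coordinates equal to $(i,L)$.

Under $Q$, layer $(i,j)$ has mass $m_j$, spread uniformly, where

$$m_j=m_0(\theta d)^{-j}\quad(j<L),\qquad m_L=\frac{m_{L-1}}{K\theta},\qquad N\sum_{j=0}^Lm_j=1.$$

Summing the geometric series gives

$$w\le Nm_0\le1,\qquad \frac{w}{2N}(\theta d)^{-L}\le m_L\le\frac1N(\theta d)^{-L}. \tag{12}$$

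Let $f^0=1$ on layer $(i,j)$ when $i+j$ is even, and $f^0=0$ otherwise. Set $\eta=(1+c)/2$ where $f^0=1$, and $\eta=c/2$ elsewhere. Let the law of $X$ under $P$ be proportional to $Q/\rho$. Then $\rho\ge\pi$ and $|\eta-c|\ge\pi$, and this law lies between $\pi Q$ and $Q/\pi$. Thus

$$R(f)-R(f^0)\ge\pi^2Q|f-f^0|. \tag{13}$$

By symmetry, $f^0$ has rate $1/2$ overall and on each level-$0$ group. A group $\{A_k=(i,j)\}$ with $j\ge1$ meets only layers $(i,j-1)$ and $(i,j)$, with masses in the ratio $\theta:1$. Its rate is therefore $(1\pm w)/2$. So $f^0$ is fair, and $R^*=R(f^0)$.

For $\nu\in(0,1]$, obtain $Q^i$ from $Q$ by moving mass $\nu m_L$ from layer $(i,L)$ to layer $(i+2,L)$, with indices modulo $N$. Define $P^i$ from $Q^i$ with the same $\eta$. The two affected points have the same value of $f^0$. Hence $Q^if^0=1/2$. Also $Q^i\le2Q$, and every group has mass at least $m_L$ under $Q$ and under each $Q^i$.

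**Lemma 2 (Propagation).** *Let $f$ violate the $P^i$-constraints at levels $1,\dots,L$ of chain $i$ by at most $\Delta$. Let $e=Q|f-f^0|$, and let $e_j$ be the average of $|f-f^0|$ on layer $(i,j)$. For $0\le j<L$,*

$$e_j\ge\frac\nu2\theta^{j-L}-\frac2w(\Delta+2e).$$

**Proof.** Under $Q^i$ we have $|s(f)-1/2|\le2e$. Put $\Delta'=\Delta+2e$. Every group under consideration then has rate at most $\theta/(\theta+1)+\Delta'$, both for $f$ and for $1-f$.

Fix a level $j\ge1$. Exchanging $(f,f^0)$ with $(1-f,1-f^0)$ if necessary, assume $f^0=1$ on layer $(i,j-1)$. Average the rates of the $K$ groups $\{A_k=(i,j)\}$. For $j<L$, this gives

$$\frac{\theta(1-e_{j-1})+e_j}{\theta+1}\le\frac\theta{\theta+1}+\Delta',\qquad\text{so}\qquad e_{j-1}\ge\frac{e_j}\theta-2\Delta'.$$

For $j=L$, it gives

$$\frac{\theta(1-e_{L-1})}{\theta+1-\nu}\le\frac\theta{\theta+1}+\Delta',\qquad\text{so}\qquad e_{L-1}\ge\frac\nu{2\theta}-2\Delta'.$$

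Iterate these inequalities and use $\sum_{k\ge0}\theta^{-k}\le1/w$. ∎

**Lemma 3.** *There is $c_1>0$, depending only on $w$ and $\pi$, such that every learner has*

$$\mathbb E\mathcal L(\hat f)\ge c_1\theta^{-L}\min\{1,(nm_L)^{-1/2}\}$$

*under at least one of $P,P^1,\dots,P^N$. This holds even with $3n$ additional labeled draws.*

**Proof.** We have $\chi^2(Q^i\|Q)=2\nu^2m_L$ and $\chi^2(P^i\|P)\le2\nu^2m_L/\pi$. Choose

$$\nu=\min\Big\{1,\sqrt{\pi/(96nm_L)}\Big\}.$$

The Kullback–Leibler divergence between the two laws of the entire sample is then at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\epsilon$ be the learner's largest expected loss over the $N+1$ problems. Under $P^i$, its output violates the $P^i$-constraints by at most $4\epsilon$ with probability at least $3/4$. The same event therefore has probability at least $1/2$ under $P$.

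Apply Lemma 2 with $j=0$, writing $e_0^{(i)}$ for the error on layer $(i,0)$. Taking expectations under $P$ gives

$$\mathbb Ee_0^{(i)}+\frac2w\big(4\epsilon+2\,\mathbb Ee\big)\ge\frac\nu4\theta^{-L}.$$

Now average over $i$. By (12), $\frac1N\sum_ie_0^{(i)}\le e/w$. By (13), $\mathbb Ee\le\epsilon/\pi^2$. Hence $C\epsilon\ge\nu\theta^{-L}$. ∎

### B.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The upper bound follows from Theorem 3 and $r(n/\ell^3)\le\ell^{3/2}r(n)$.

For the lower bound, constants may depend on $K$. Let $L_0=\lceil\log(1/\bar p)/\log(\theta d)\rceil$. Let $N$ be the largest even integer with $K(NL_0+1)\le G$. For large $C_K$, we have $N\ge4$ and $N\asymp G/\log(1/\bar p)$.

Call $L\ge1$ *admissible* if $w(\theta d)^{-L}/(2N)\ge\bar p$. The value $L=1$ is admissible because $G\bar p\le1/C_K$. Every admissible $L$ is at most $L_0$. By (12), the corresponding problems have at most $G/K$ categories per feature, and all their groups have mass at least $m_L\ge\bar p$.

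If $\alpha\ge1/2$, take $L=1$. Then $m_1\asymp1/N$, and Lemma 3 gives a lower bound of order $\sqrt{N/n}$.

If $\alpha<1/2$, take the largest admissible $L$. Then $m_L\asymp\bar p$ and

$$\theta^{-L}=\big((\theta d)^{-L}\big)^\alpha\asymp(N\bar p)^\alpha.$$

Lemma 3 gives a lower bound of order $(N\bar p)^\alpha/\sqrt{n\bar p}$.

In both cases the bound has order $(N/G)^{\bar\alpha}r(n)$, which is at least a constant times $r(n)/\sqrt{\log n}$. ∎

**Proof of Theorem 5.** For large $K$ we have $\bar\alpha=\alpha$. By Theorem 3 with $G=2K$, whose constant does not depend on $K$, it suffices that

$$\frac n{\log^3n}\ge2K\Big(\frac C\varepsilon\Big)^{1/\alpha}=\frac{2KC}\varepsilon\,(K-1)^{\log_\theta(C/\varepsilon)}.$$

This proves the upper bound.

For the lower bound, let $L=\lceil\log_\theta(c_1/\varepsilon)\rceil-1$. Then $c_1\theta^{-L}>\varepsilon$, and $L\ge1$ for small $\varepsilon$. Use the construction with $N=4$ and $K'=\lfloor K/(4L)\rfloor$ categorical features. Encode each nonzero category of each feature by a binary indicator. This uses $4LK'\le K$ binary features, and we make the remaining ones constant.

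All groups at levels $1,\dots,L$ are still constrained, so Lemma 2 applies. The new groups are their complements and the whole space. Each old group at these levels has $Q$-mass at most $1/4$. The rate of $f^0$ on its complement is therefore within $w/2$ of $1/2$. Thus $f^0$ remains fair under $P$, and the proof of Lemma 3 applies unchanged.

A loss of at most $\varepsilon$ therefore requires $nm_L>1$. By (12),

$$n>(K'-1)^L\ge K^{L-1}$$

for all sufficiently large $K$. ∎

### B.6 Sharpness of Theorem 1 and Corollary 1

Fix $K\ge2$, and let constants depend on $K$. Consider $P^1$ with $N=4$ and $\nu=1/2$. Let $\mathcal S$ consist of the level-$L$ groups of chains $1$ and $3$. Their masses sum to $\mu\asymp(\theta d)^{-L}$. The unconstrained optimum $f^0$ satisfies all other constraints.

For any fair $f$, Lemma 2 gives $e_j\ge\theta^{j-L}/4-4e/w$. Multiply by $m_j$ and sum over $j<L$:

$$\Big(1+\frac4w\Big)e\ge\frac{m_0}4\theta^{-L}\sum_{j<L}d^{-j}.$$

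The right side has order $L\theta^{-L}$ when $K=2$, and order $\theta^{-L}$ when $K\ge3$. In both cases this is the order of $\omega(\mu)$. Since $Q^1\ge Q/2$, the analogue of (13) for $P^1$ shows that the constraints in $\mathcal S$ raise the optimal risk by at least $\omega(\mu)/C$. Letting $L\to\infty$ proves that Corollary 1 is sharp.

Evaluating the optimal Lagrangian at $f^0$ now gives $\sum_{g\in\mathcal S}Q^1(g)|u_g|\ge\omega(\mu)/C$. For $K\ge3$, take $t=\mu^{-1/q}/(2C)$. Then

$$T(t)\ge\frac{\mu^\alpha}{C}-\mu t=\frac{\mu^\alpha}{2C}\asymp t^{1-q}.$$

Thus the power in (2) cannot be improved. ∎

## C Limitations and Future Directions

The bounds in Theorem 4 differ by a factor of order $\log^2n$. The constants are not optimized, and they deteriorate as $w\to0$. For EO and PE, the learning results assume a pointwise bound on $\rho$, whereas the population results need only Assumption 1.

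The lower bounds are worst-case statements, and their sensitive features are strongly dependent. Determining the best rate for a given joint law of the features remains open.
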